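# Which Way the Cards Face: Sampling Maximum-Entropy Equilibria in Card Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy selects a single extensive-form correlated equilibrium, and a moderator implements it by drawing a strategy profile. Dudík and Gordon approach this task by boosting and Markov chain sampling, and test their method on Indian poker, where each player sees every dealt card except her own. We ask whether it matters which way the cards face. For games with a fixed betting tree, a large deck and arbitrary utilities, we classify all patterns of who sees which cards. If the players hold private hands of equal size, the maximum-entropy $\varepsilon$-equilibrium can be sampled in polynomial time for every fixed $\varepsilon>0$, although the exact problem is NP-hard. For the pattern of three-player Indian poker, even its expected payoffs are NP-hard to approximate within a constant, at constant $\varepsilon$. Our algorithm rests on a polynomial-time sampler for dense Markov random fields of any fixed order and temperature.

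## 1 INTRODUCTION

Agents who interact over time can often do better by following the advice of a common moderator. Advice that nobody gains by ignoring is described by an extensive-form correlated equilibrium, or EFCE [von Stengel and Forges, 2008]. A game typically has many of these, and maximum entropy is a principled way to choose one [Ortiz et al., 2007]. The chosen distribution has exponentially large support, so the relevant computational task is to sample from it.

Dudík and Gordon [2009] pursue this equilibrium through a sequence of exponential-family distributions, each sampled by a Markov chain. They bound the number of rounds needed to reach an approximate equilibrium. Their analysis does not bound the cost of sampling or the distance to the maximum-entropy solution. Their example with private information is Indian poker, in which cards are held facing outward. Would the problem be any different if the players looked at their own cards?

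Existing results do not separate the two cases. Some EFCE can always be found in polynomial time [Huang and von Stengel, 2008], while optimizing a linear objective is NP-hard [von Stengel and Forges, 2008; Cheval et al., 2025]. The tractable classes of Farina and Sandholm [2020] and Zhang et al. [2022] restrict private information, and exclude both games once the deck is large.

In this paper, we show that the two cases differ, and we classify every other pattern of observation as well. Call the set of cards visible at a decision its *view*. With $\varepsilon$ denoting the permitted gain from deviating, the complexity of sampling the maximum-entropy equilibrium is as follows. Brooms are defined in Section 2.1.

| Views | Example | $\varepsilon=0$ | Fixed small $\varepsilon>0$ |
|---|---|---|---|
| chain | one informed player | polynomial | polynomial |
| broom, not a chain | Kuhn poker, any fixed number of players | NP-hard | polynomial |
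| all others | three-player Indian poker | NP-hard | NP-hard |

Our algorithm needs samples from dense Markov random fields, in which the order of interaction can equal the number of players. Koehler et al. [2022] give such a sampler for pairwise interactions between binary spins. At higher orders, the results we know for arbitrary fixed temperature estimate the log partition function to within a small multiple of the number of spins [Risteski, 2016; Jain et al., 2018], which is too coarse for sampling. We borrow from Jain et al. the idea of fixing a few linear statistics and solving a convex program for each of their values. We show that the resulting product distributions support rejection sampling with polynomial overhead.

Our main hardness proof encodes bits by competing phases, in the manner of Sly [2010]. When two players see a common card, the moderator can associate a phase with each value of that card. A third player, who cannot see the card, makes these phases interact.

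## 2 DEFINITIONS

We use the notation of Dudík and Gordon [2009]. A strategy profile $s\in S$ assigns an action to every information set, and $\mathbf u(s)$ is the vector of expected utilities. The sequence complexity $\Gamma$ is the total number of actions over all information sets, so $\ln|S|\le\Gamma$. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. Sampling *with error $\delta$* refers to total variation distance.

### 2.1 CARD GAMES

In a *card game*, nature deals a uniformly random tuple $x=(x_1,\dots,x_k)$ of distinct cards from a deck of size $C$. Play then proceeds in a *betting tree*, a finite game tree with perfect recall. Each information set $i$ of the betting tree has a *view* $V_i\subseteq\{1,\dots,k\}$, and a player's view never shrinks along a path. The information sets of the card game are the pairs $(i,x_{V_i})$. Utilities are rational numbers in $[0,1]$ that depend arbitrarily on the deal and the leaf.

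The betting tree, $k$ and the family $\mathcal V$ of views are fixed, and constants in $O(\cdot)$ may depend on them. The input is the table of utilities. Running times omit polynomial factors in its bit length. If the largest view has size $d$, then $\Gamma=\Theta(C^d)$.

We call $\mathcal V$ a *chain* if it is totally ordered by inclusion. We call it a *broom* if there is a set $K$ such that

- the views contained in $K$ form a chain, and
- the other views are $K\cup P_1,\dots,K\cup P_\rho$, where the *petals* $P_\ell$ have equal size and are disjoint from $K$ and from each other.

Every chain is a broom. Private hands of equal size form a broom, also when they are preceded by public cards and betting. The views $\{2,3\},\{1,3\},\{1,2\}$ of Indian poker do not.

A *site* is a pair $(V,x_V)$ with $V\in\mathcal V$. Its *spin* under $s$ is the list of actions at the information sets $(i,x_V)$ with $V_i=V$. Spins take $O(1)$ values. A function $f$ on $S$ is *local with bound $B$* if $f(s)=\mathbb E_x[f_x(s)]$, where $|f_x|\le B$ and $f_x$ depends only on the spins at the sites $(V,x_V)$ of the deal $x$.

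### 2.2 EQUILIBRIA IN CARD GAMES

In a causal deviation, a player obeys the moderator until she receives a triggering suggestion, and then switches to a strategy of her own. We let $\Phi$ contain the deviations with any number of triggers, each with its own continuation. Thus $\ln|\Phi|=O(\Gamma^2)$. The regret $r_\phi(s)$ is the deviator's gain from $\phi$. Utilities and regrets are local with bound 1.

A distribution $p$ is an *$\varepsilon$-EFCE* if $\mathbb E_p[r_\phi]\le\varepsilon$ for all $\phi\in\Phi$. Dudík and Gordon constrain one trigger at a time and shrink $\varepsilon$ to compensate. We constrain the total gain directly, because any one information set with a nonempty view is rarely reached when the deck is large. The definitions agree at $\varepsilon=0$.

## 3 MAIN ALGORITHM

Given weights $\mathbf w$ with $\|\mathbf w\|_1\le\Gamma$, our target is the unique solution $p^*$ of

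$$\max_p\ F(p)=H(p)+\mathbf w\cdot\mathbb E_p[\mathbf u]\qquad\text{s.t. }\ \mathbb E_p[r_\phi]\le\varepsilon\ \text{ for all }\phi\in\Phi .\tag{1}$$

For $\boldsymbol\lambda\in[0,\infty)^\Phi$, let $q_{\boldsymbol\lambda}(s)=e^{\mathbf w\cdot\mathbf u(s)-\boldsymbol\lambda\cdot\mathbf r(s)}/Z_{\boldsymbol\lambda}$. We first reduce Eq. (1) to sampling from these distributions. General reductions of this kind are due to Singh and Vishnoi [2014]. Ours, in Fig. 1, is the boosting loop of Dudík and Gordon with a Frank–Wolfe step, which also shrinks the earlier weights. It uses the following claim, proved in Sections 3.1 and 3.2.

**Claim 1.** *Let $\mathcal V$ be a broom, let $\beta\ge1$, and let $f$ be local with bound $\beta\Gamma$. The distribution proportional to $e^f$ can be sampled with error $\delta$ in time $(C\beta)^{O(\beta^2)}\mathrm{poly}(1/\delta)$.*

> **Input:** card game, weights $\mathbf w$, parameters $\varepsilon,\delta\in(0,1]$
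>
> Let $L=2\Gamma/\varepsilon$, $\eta=\delta^2/6$ and $\boldsymbol\lambda=\mathbf 0$. Repeat:
> - Draw samples from $q_{\boldsymbol\lambda}$, and let $\tilde v_\phi$ denote the sample mean of $r_\phi-\varepsilon$.
> - Find $\phi^*$ maximizing $\tilde v_\phi$. If $\tilde v_{\phi^*}>0$, let $\boldsymbol\lambda'$ put weight $L$ on $\phi^*$ alone. Otherwise let $\boldsymbol\lambda'=\mathbf 0$.
> - If $(\boldsymbol\lambda'-\boldsymbol\lambda)\cdot\tilde{\mathbf v}\le2\eta$, return a fresh sample from $q_{\boldsymbol\lambda}$.
> - Otherwise add $\eta(\boldsymbol\lambda'-\boldsymbol\lambda)/(4L^2)$ to $\boldsymbol\lambda$.

Figure 1: *Sampling the maximum-entropy equilibrium.*

**Theorem 2.** *If $\mathcal V$ is a broom, the algorithm of Fig. 1 samples $p^*$ with error $\delta$ in time $(C/\varepsilon)^{O(1/\varepsilon^2)}\mathrm{poly}(1/\delta)$.*

*Proof.* Put $\mathbf v(\boldsymbol\lambda)=\mathbb E_{q_{\boldsymbol\lambda}}[\mathbf r]-\varepsilon\mathbf 1$. An exact EFCE $p_0$ exists and satisfies every constraint with slack $\varepsilon$. By Lagrange duality, $p^*=q_{\boldsymbol\lambda^*}$ for some $\boldsymbol\lambda^*$ with $\mathbf v(\boldsymbol\lambda^*)\le\mathbf 0$ and $\boldsymbol\lambda^*\cdot\mathbf v(\boldsymbol\lambda^*)=0$. Comparing Lagrangians gives $F(p^*)\ge F(p_0)+\varepsilon\|\boldsymbol\lambda^*\|_1$. The range of $F$ has length at most $2\Gamma$, so $\|\boldsymbol\lambda^*\|_1\le L$. For every $\boldsymbol\lambda\ge\mathbf 0$,

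$$D(q_{\boldsymbol\lambda}\|p^*)+D(p^*\|q_{\boldsymbol\lambda})=(\boldsymbol\lambda^*-\boldsymbol\lambda)\cdot\big(\mathbf v(\boldsymbol\lambda)-\mathbf v(\boldsymbol\lambda^*)\big)\le(\boldsymbol\lambda^*-\boldsymbol\lambda)\cdot\mathbf v(\boldsymbol\lambda).\tag{2}$$

All iterates satisfy $\|\boldsymbol\lambda\|_1\le L$. Suppose that $\|\tilde{\mathbf v}-\mathbf v\|_\infty\le\eta/(2L)$ in every round. On termination, the right side of Eq. (2) is at most $3\eta$. By Pinsker's inequality, $q_{\boldsymbol\lambda}$ is then within $\delta/2$ of $p^*$.

The dual objective $\ln Z_{\boldsymbol\lambda}+\varepsilon\|\boldsymbol\lambda\|_1$ starts at $\max F$ and never falls below $F(p^*)$. In a round with an update, its derivative in the direction $\boldsymbol\lambda'-\boldsymbol\lambda$ is at most $-\eta$. Its second derivative is a variance, and is at most $4L^2$. Each update therefore lowers it by at least $\eta^2/(8L^2)$, so there are at most $16\Gamma L^2/\eta^2$ updates. We stop the algorithm if it exceeds this number.

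By Hoeffding's inequality and a union bound over $\Phi$, polynomially many samples per round give the assumed accuracy with probability $1-\delta/4$. The exponent of $q_{\boldsymbol\lambda}$ is local with bound $3\Gamma/\varepsilon$, so Claim 1 supplies all samples with total error $\delta/4$. The deviation $\phi^*$ is found in polynomial time by the dynamic program of Dudík and Gordon [2009, Section 3.2], which returns a best set of triggers and their continuations. □

### 3.1 SAMPLING DENSE MODELS

Consider $\rho$ groups of $m\ge2$ sites, each with at most $A$ spin values, where $\rho$ and $A$ are constants. A *dense model* is a distribution $\mu(\sigma)=e^{f(\sigma)}/Z$ with

$$f(\sigma)=m^{1-\rho}\sum_{i_1,\dots,i_\rho}T_{i_1\dots i_\rho}(\sigma_{1,i_1},\dots,\sigma_{\rho,i_\rho}),\qquad |T|\le\beta,\quad\beta\ge1 .$$

These include low-temperature mean-field magnets, on which single-site Markov chains mix exponentially slowly.

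**Claim 3.** *In time $(m\beta)^{O(\beta^2)}\mathrm{poly}(1/\delta)$, one can sample $\mu$ with error $\delta$, and estimate $Z$ within a factor $1\pm\delta$ with probability $1-\delta$.*

*Proof.* For $\rho=1$ the spins are independent, so let $\rho\ge2$. Encode spins by indicator vectors. Then $f$ is a $\rho$-linear form with one argument per group. Its Frobenius norm is at most $Bm^{1-\rho/2}$, where $B=\beta A^{\rho/2}$. Let $\nu_y$ be the product distribution with marginals $y=(y_1,\dots,y_\rho)$, and let $H(y)$ be its entropy. Since $\mathbb E_{\nu_y}[f]=f(y)$, the Gibbs variational principle gives

$$f(y)+H(y)\le\ln Z.\tag{3}$$

*Slices.* Let $\gamma=8^{-\rho}$. For each $\ell$, flatten $f$ into a matrix whose rows are indexed by the coordinates of group $\ell$. At most $B^2/\gamma^2$ singular values exceed $\gamma m^{1-\rho/2}$. Round the corresponding left singular vectors, within Euclidean distance $\gamma^2/B^2$, to a grid of spacing $1/\mathrm{poly}(mB)$. Let $U_\ell$ be the orthogonal complement of the rounded vectors.

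A unit vector in $U_\ell$ has projection at most $\gamma/B$ on the span of the unrounded vectors. Consequently,

$$|f(z_1,\dots,z_\rho)|\le2\gamma\,m^{1-\rho/2}\prod_\ell\|z_\ell\|\qquad\text{if }z_\ell\in U_\ell\text{ for some }\ell.\tag{4}$$

A *slice* is a nonempty polytope of marginals $y$, obtained by fixing the inner product with each rounded vector to a grid value. There are $Q\le(m\beta)^{O(\beta^2)}$ slices. They can be listed by linear programming, and every configuration $\sigma$ lies in exactly one.

*A product distribution for each slice.* A direction $z$ within a slice has $z_\ell\in U_\ell$ for all $\ell$. Since $\|y_\ell\|\le\sqrt m$, Eq. (4) bounds the second derivative of $f$ along $z$ by $2\gamma\rho\|z\|^2\le\|z\|^2/2$. The second derivative of $H$ is at most $-\|z\|^2$. Hence $f+H$ is strongly concave on each slice.

Let $y$ be its maximizer on a slice, let $\sigma$ be a configuration in that slice, and put $z=\sigma-y$. The support of $y$ contains that of $\sigma$, since otherwise the derivative toward $\sigma$ would be $+\infty$. We can therefore move from $y$ in both directions $\pm z$, and $\langle\nabla f(y)-\ln y,z\rangle=0$. It follows that

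$$f(\sigma)-\ln\nu_y(\sigma)=f(y)+H(y)+\big[f(y+z)-f(y)-\langle\nabla f(y),z\rangle\big].$$

Let $\Pi_\ell$ be the orthogonal projection on $U_\ell$. For a set $J$ of groups, let $R_J(\sigma)$ be $f$ evaluated at $\Pi_\ell z_\ell$ for $\ell\in J$ and at $y_\ell$ for $\ell\notin J$. Then $R=\sum_{|J|\ge2}R_J$ is defined for all configurations, and equals the bracket on the slice. By Eq. (3),

$$\mu(\sigma)\le e^{R(\sigma)}\nu_y(\sigma)\qquad\text{for }\sigma\text{ in the slice}.\tag{5}$$

*The remainder.* Now draw $\sigma$ from $\nu_y$, without conditioning on the slice. The vectors $z_\ell$ are independent, have norm at most $\sqrt{2m}$, and satisfy $\mathbb E\,e^{\langle v,z_\ell\rangle}\le e^{\|v\|^2/4}$ by Hoeffding's lemma.

Fix $J$ and distinct $\ell,\ell'\in J$, and condition on all other groups. Then $R_J=z_\ell^\top Mz_{\ell'}$ for a matrix $M$ with $\|M\|_F\le2^{\rho/2}B$. By Eq. (4), its singular values $s_j$ are at most $2^{\rho/2}\gamma$. Put $t=2^{\rho+1}$, so that $ts_j\le1$. With $g$ a standard Gaussian vector,

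$$\mathbb E\,e^{tR_J}\le\mathbb E\,e^{t^2\|Mz_{\ell'}\|^2/4}=\mathbb E\,e^{t\,g^\top Mz_{\ell'}/\sqrt2}\le\mathbb E\,e^{t^2\|M^\top g\|^2/8}=\prod_j\Big(1-\frac{t^2s_j^2}4\Big)^{-1/2}\le e^{t^2\|M\|_F^2/4}.$$

There are fewer than $2^\rho$ sets $J$, so convexity gives $\mathbb E_{\nu_y}[e^{2R}]\le e^{O(\beta^2)}$.

*The sampler.* For each slice, use concave maximization to find marginals $\hat y$ within $1/(mA)$ of $y$ in every coordinate. Mix each marginal with the uniform one, giving the latter weight $1/m$. The result $y'$ satisfies $y'\ge(1-1/m)y$, and so $\nu_{y'}\ge4^{-\rho}\nu_y$. Let $\nu$ be the uniform mixture of the $\nu_{y'}$ over all slices. Summing Eq. (5) slice by slice yields

$$\sum_\sigma\frac{\mu(\sigma)^2}{\nu(\sigma)}\le4^\rho Q^2e^{O(\beta^2)}=:W.\tag{6}$$

We can sample and evaluate $\nu$. Under $\nu$, the ratio $e^f/\nu$ has mean $Z$ and second moment at most $WZ^2$. A median of sample means therefore gives the required estimate $\hat Z$.

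Given $\hat Z\in[Z/2,2Z]$, draw $\sigma\sim\nu$ and accept it with probability $\min\{1,\ \delta e^{f(\sigma)}/(2W\hat Z\nu(\sigma))\}$. Truncation occurs only where $\mu/\nu>W/\delta$. By Eq. (6) and Markov's inequality, this set has $\mu$-measure at most $\delta$. An accepted sample thus has error at most $\delta$, and for $\delta\le1/2$ the acceptance probability is $\Omega(\delta/W)$. Capping the number of trials and rescaling $\delta$ completes the proof. □

### 3.2 BROOMS AND CHAINS

Call a site a *handle site* if its view lies in $K$. These sites form a forest of bounded depth, in which the parent of a site is its restriction to the next smaller view.

*Proof of Claim 1.* Group the terms of $f$ by the value of $x_K$. One group involves a single path of handle sites, together with petal sites that occur in no other group. Fix the spins on that path.

If the petals have size $e$, each has $m=\Theta(C^e)$ sites in the group, and $\Gamma=\Theta(C^{|K|}m)$. A given value of $x_K$ and of all $\rho$ petals is dealt with probability $O(C^{-|K|}m^{-\rho})$. The corresponding coefficient of $f$ is therefore $O(\beta m^{1-\rho})$, so the group is a dense model.

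Use Claim 3 to estimate its partition function for every $x_K$ and every assignment to the path, with relative error and failure probability a small multiple of $\delta/C^k$. If there are no petals, these values are explicit. The marginal distribution of the handle spins is proportional to the product of the partition functions. Each factor depends on one path, so dynamic programming on the forest samples the handle spins. Finally, Claim 3 samples the petal spins independently for each $x_K$. □

For chains no slack is needed, by a junction-tree argument like that of Kakade et al. [2003].

**Theorem 4.** *If $\mathcal V$ is a chain, then for every rational $\varepsilon\ge0$, $p^*$ can be sampled with error $\delta$ in time polynomial in the input length and $1/\delta$.*

*Proof.* All sites are handle sites. Expected utilities and regrets are linear in the joint marginals along paths of the forest. Moreover,

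$$H(p)\le\sum_{\text{sites}}H(\text{spin}\mid\text{spins of its ancestors}).$$

The right side is concave in the path marginals. Any consistent path marginals can be realized, with equality, by drawing spins from the roots downward. Eq. (1) thus becomes a concave program with polynomially many variables, for which the best-deviation dynamic program is a separation oracle.

The ellipsoid method finds a feasible $p$ with $F(p)\ge F(p^*)-\delta^2$. First-order optimality gives $D(p\|p^*)\le F(p^*)-F(p)$, and Pinsker's inequality finishes the proof. □

## 4 HARDNESS

We now set $\mathbf w=\mathbf 0$ and show that the expected utilities under $p^*$ are NP-hard to approximate within a constant. Unless $\mathrm{NP}=\mathrm{RP}$, this rules out polynomial-time samplers with small constant error.

In both reductions, each player moves once and observes no actions. Only one player, the *judge*, can affect her own utility. She has a *safe* action that always pays 1. A distribution is therefore an $\varepsilon$-EFCE exactly when her expected utility is at least $1-\varepsilon$. Each of her other actions has $M$ identical copies, where $M$ is a constant. We write $G$ for her number of information sets.

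In the analysis we sometimes draw the cards independently, extending strategies to tuples with repeated cards. This changes bounded expectations by $O(1/C)$.

### 4.1 EXACT AND NEARLY EXACT EQUILIBRIA

**Theorem 5.** *Suppose that $\mathcal V$ is not a chain. There is a two-player betting tree with views in $\mathcal V$ for which, whenever $0\le\varepsilon\le1/C$, approximating the expected utilities under $p^*$ within $1/50$ is NP-hard.*

*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $0.9$ of the clauses [Håstad, 2001]. Let the formula have $n$ variables. Give player 1 and the judge incomparable views $V_1,V_2$ with $|V_1|\le|V_2|$. Choose $\alpha\in V_1\setminus V_2$ and $\xi\in V_2\setminus V_1$. Label each card with a variable and a clause, both with uniform frequencies.

Player 1 announces a truth value. The judge plays safe or names a literal in the clause of $x_\xi$. She receives 0 if the literal's variable is that of $x_\alpha$ and the announcement falsifies it, and 1 otherwise. Player 1 receives 1 if the judge names a literal, and 0 otherwise.

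If the formula is satisfiable, let both players follow a satisfying assignment, with copies chosen independently. This is an exact EFCE of entropy $G\ln M$. Every distribution satisfies $H(p)\le G(\ln8+\mathbb E_p[u_1]\ln M)$. For $M=8^{100}$, we obtain $\mathbb E_{p^*}[u_1]\ge0.99$.

In the other case, fix a profile $s$, draw the cards independently, and condition on those outside positions $\alpha,\xi$. For each variable, put a random card with that label in position $\alpha$ and record player 1's announcement. This defines an assignment independent of $x_\xi$. The judge names a true literal with probability at most $0.9$. She names a false one with $n$ times the probability that she receives 0. Hence

$$u_1(s)\le0.9+n(1-u_2(s))+O(n/C).$$

For polynomially large $C$, this gives $\mathbb E_{p^*}[u_1]\le0.91$. □

### 4.2 CONSTANT SLACK

**Theorem 6.** *Suppose that $\mathcal V$ is not a broom, and fix a rational $\varepsilon\in(0,1/3]$. There is a three-player betting tree with views in $\mathcal V$ for which approximating the expected utilities under $p^*$ within $1/10$ is NP-hard.*

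We describe the reduction, establish two claims, and then prove the theorem.

*Views.* The family $\mathcal V$ contains views of one of the following kinds:

- **(a)** $|V_1|<|V_3|$, $V_1\not\subseteq V_3$, and $V_2=V_1$;
- **(b)** $V_1$ and $V_2$ are incomparable proper subsets of $V_3$;
- **(c)** $V_1,V_2,V_3$ are distinct and of equal size, and $V_1\cap V_2\not\subseteq V_3$.

To see this, let $K$ be the intersection of the largest views. If (a) never occurs, all smaller views lie in $K$. If (b) does not occur either, they form a chain. If (c) never occurs, any two largest views meet exactly in $K$. Together these would make $\mathcal V$ a broom. Indian poker is of kind (c).

Let $V'=V_2$ in case (b) and $V'=V_3$ otherwise. Choose $\xi\in V'\setminus V_1$ and $\alpha\in V_1\setminus V'$, with $\alpha\in V_2$ in case (c). Put $(J,\theta)=(0,1)$ in cases (a) and (b), and $(J,\theta)=(1,\frac12)$ in case (c).

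*Instance.* We decide whether a graph on vertices $1,\dots,n$ has an independent set of size $m$. For $\tau_0,\dots,\tau_n\in\{\pm1\}$ and $t_v=(1+\tau_v)/2$, consider

$$4t_0\Big(2\sum_{v\ge1}t_v-2m+1\Big)-8\sum_{\text{edges }uv}t_ut_v .$$

Its maximum with $t_0=0$ is 0. Its maximum with $t_0=1$ is at least 4 if the answer is yes, and at most $-4$ otherwise. Let $\tau^\circ$ be $+1$ for yes and $-1$ for no. Introduce an index $*$ with $\tau_*=1$. Up to an additive constant, the polynomial equals

$$P(\tau)=\sum_{j=1}^T(1+\varsigma_j\tau_{u_j}\tau_{v_j}),\qquad\varsigma_j=\pm1,\quad u_j\ne v_j,\quad n\le T\le\mathrm{poly}(n).$$

By multilinearity, throughout $[-1,1]^{n+1}$,

$$P(\tau)\le P_{\max}-|\tau_0-\tau^\circ|.\tag{7}$$

*Game.* Give each card a label $j\in\{1,\dots,T\}$ with uniform frequencies. Also give it a label $v\in\{*,0,\dots,n\}$ with frequencies $\omega_0=\frac12$ and $\omega_v=\omega=1/(2n+2)$ otherwise. Let $\kappa=\omega/T$, and choose a polynomially large $C\ge\kappa^{-12}$ that permits these frequencies.

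In a deal, write $v$ for the label of $x_\alpha$ and $j$ for the label of $x_\xi$. Let $\chi_j(v)$ be $1$ at $u_j$, $\varsigma_j$ at $v_j$, and $0$ elsewhere. Define

$$f(x,a)=\frac{\omega}{\omega_v}\chi_j(v)\,a\quad\text{for }v\ne *,\qquad f(x,a)=\chi_j(*)\,\theta\quad\text{for }v=* .$$

Players 1 and 2 have views $V_1,V_2$ and choose signs $a,b$. Player 1 receives 0. Player 2 receives 1 if $v=0$ and $a=+1$, and 0 otherwise. Let $g=(b+f(x,a))/2$ in case (b), and $g=f(x,a)$ in the other cases.

The judge has view $V_3$. She plays safe at cost 0, or chooses a sign $e$ at cost

$$3-Jab-\kappa eg\ \in[1,5].$$

Let $R(p)$ be her expected cost. Her utility is $1-\varepsilon\cdot\text{cost}/R_1$, for a number $R_1\ge2$ chosen next. Thus $p$ is an $\varepsilon$-EFCE exactly when $R(p)\le R_1$.

*Constants.* For $\lambda\in[1,2]$ and $t\in[-1,1]$, put

$$\psi(t)=\ln\big(1+2Me^{-\lambda(3-Jt)}\big),\qquad\pi(t)=1-e^{-\psi(t)}.$$

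Then $\psi'=J\lambda\pi$ and $\psi''=J\lambda^2\pi(1-\pi)$. Let $c_0=1/144$. Fix $M$ so large that $\pi\ge0.9$ and $\psi''\le c_0/2$ on this whole range.

In cases (a) and (b), take $\lambda=1$. In case (c), use continuity to choose $\lambda$ with $\psi'(\frac14)=\ln3$. Let $R_1$ be a rational within $\kappa^2$ of the constant $\pi(\theta^2)(3-J\theta^2)$. Finally, define

$$\mathcal L(p)=H(p)/G-\lambda R(p).$$

The first claim reduces the analysis to *product distributions*, under which distinct information sets have independent actions. It adapts the conditioning argument of Montanari [2008] and Raghavendra and Tan [2012]. As in the theory of exchangeable arrays [Austin, 2008], we condition on everything that involves a few chosen cards.

**Claim 7.** *For every $p$ there is a random product distribution $y$ whose marginals average to those of $p$, such that $\mathbb E[\mathcal L(y)]\ge\mathcal L(p)-O(C^{-1/3})$.*

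*Proof.* We reveal part of $s\sim p$ and let $y$ be the product of the conditional marginals. Then $H(p)$ is at most $\mathbb E[H(y)]$ plus the entropy of the revealed part.

In cases (a) and (b), reveal the strategies of players 1 and 2, which have entropy $O(G/C)$. Given these, $R$ is linear in the judge's marginals, and the claim follows.

In case (c), let $X$ be a random set of $t$ cards and let $x$ be a random deal avoiding $X$. Reveal the actions $s_X$ at all information sets that contain a card of $X$. For each of the three views, put

$$h_V(t)=H\big(s(V,x_V)\mid X,x_V,s_X\big).$$

These functions are bounded and nonincreasing. Hence some $t\le C^{2/3}$ satisfies $\sum_V\big(h_V(t)-h_V(t+k)\big)=O(C^{-2/3})$.

Adding to $X$ the cards of $x$ outside $V$ reveals the actions of the other two players, because their views are not contained in $V$. The conditional mutual information between $s(V,x_V)$ and those two actions is therefore at most $h_V(t)-h_V(t+k)$. By the chain rule and Pinsker's inequality, the conditional law of the three actions is on average within $O(C^{-1/3})$ of its product of marginals.

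An unrestricted deal meets $X$ with probability $O(t/C)$, so $|R(p)-\mathbb E[R(y)]|=O(C^{-1/3})$. The revealed entropy is $O(Gt/C)=O(GC^{-1/3})$. □

The second claim describes the two phases in case (c). Let $H_2(t)$ be the entropy of a sign with mean $t$.

**Claim 8.** *Let the cards be independent, and let $y_1,y_2\in[-1,1]$ be functions of $x_{V_1}$ and $x_{V_2}$, respectively. There is a sign $\tau$, depending only on $x_{V_1\cap V_2}$, such that*

$$\mathbb E\big[H_2(y_1)+H_2(y_2)+(\ln3)\,y_1y_2\big]\le2H_2(\tfrac12)+\tfrac14\ln3-c_0\Delta^2,$$

*where $\Delta^2=\mathbb E[(y_1-\tau/2)^2+(y_2-\tau/2)^2]$.*

*Proof.* Condition on $x_{V_1\cap V_2}$. Then $y_1,y_2$ are independent, with means $\bar a,\bar b$. Put $\zeta(t)=H_2(t)+\frac12(\ln3)t^2$. Since $H_2''\le-1$, the conditional expectation on the left is at most

$$\zeta(\bar a)+\zeta(\bar b)-\tfrac12(\ln3)(\bar a-\bar b)^2-\tfrac12\operatorname{Var}y_1-\tfrac12\operatorname{Var}y_2 .$$

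We have $H_2(t)=\ln2-\sum_{i\ge1}t^{2i}/(2i(2i-1))$. As a function of $t^2$, $\zeta$ therefore has second derivative at most $-\frac16$. Since $\zeta'(\frac12)=0$,

$$\zeta(t)\le\zeta(\tfrac12)-\tfrac1{12}(t^2-\tfrac14)^2\le\zeta(\tfrac12)-\tfrac1{48}(|t|-\tfrac12)^2 .$$

Let $\tau$ be the sign of $\bar a$. Then $(\bar a-\tau/2)^2+(\bar b-\tau/2)^2\le3(|\bar a|-\frac12)^2+2(\bar a-\bar b)^2$. Combining these bounds and averaging proves the claim. □

*Proof of Theorem 6.* We bound $\mathcal L$ on the product distributions of Claim 7, and then exhibit an equilibrium that nearly meets the bound. Drawing cards independently costs $O(1/C)=O(\kappa^4)$.

*The judge.* Let $y_1,y_2$ be the mean actions of players 1 and 2. For $z=x_{V_3}$, put $t_z=\mathbb E[ab\mid z]$ and $g_z=\mathbb E[g\mid z]$. At $z$, the judge's entropy minus $\lambda$ times her cost has maximum

$$\ln\big(1+2Me^{-\lambda(3-Jt_z)}\cosh(\lambda\kappa g_z)\big)=\psi(t_z)+\tfrac12\lambda^2\kappa^2\pi(t_z)g_z^2+O(\kappa^4).\tag{8}$$

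*The other players.* In cases (a) and (b), $y_1$ and $y_2$ are signs and $\psi,\pi$ are constant. Put $\tau=y_1$, $\Delta=0$ and $\mathcal L_0=\psi$.

In case (c), take $\tau,\Delta$ from Claim 8 and put $\mathcal L_0=2H_2(\frac12)+\psi(\frac14)$. Since $|y_1y_2-\frac14|\le|y_1-\tau/2|+|y_2-\tau/2|$, we have $\mathbb E[(t_z-\frac14)^2]\le2\Delta^2$. Taylor's theorem gives

$$\mathbb E[\psi(t_z)]\le\psi(\tfrac14)+(\ln3)\big(\mathbb E[y_1y_2]-\tfrac14\big)+c_0\Delta^2/2 .$$

By Claim 8, $\mathbb E[H_2(y_1)+H_2(y_2)+\psi(t_z)]\le\mathcal L_0-c_0\Delta^2/2$.

Let $\hat g_z$ be $g_z$ with $y_1$ replaced by $\theta\tau$. Replacing $\pi(t_z)g_z^2$ by $\pi(\theta^2)\hat g_z^2$ changes the average of Eq. (8) by $O(\kappa^2\Delta)$, which is at most $c_0\Delta^2/4+O(\kappa^4)$. In all three cases, therefore,

$$\mathcal L(y)\le\mathcal L_0-c_0\Delta^2/4+\tfrac12\lambda^2\kappa^2\pi(\theta^2)\,\mathbb E[\hat g_z^2]+O(\kappa^4).\tag{9}$$

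*The encoded polynomial.* Let $\bar\tau_v$ be the mean of $\tau$ given $x_{V'}$ and the label $v$, and set $\bar\tau_*=1$. This vector does not depend on $x_\xi$, because $\xi\notin V_1$. Since $\alpha\notin V'$,

$$\mathbb E[f(x,\theta\tau)\mid x_{V'}]=\omega\theta\,(\bar\tau_{u_j}+\varsigma_j\bar\tau_{v_j}).$$

For $s,t\in[-1,1]$ we have $(s+t)^2\le2(1+st)$ and $|s+t|\le1+st$, with equality at signs. In cases (a) and (c), the first inequality gives

$$\mathbb E[\hat g_z^2]\le\frac{2\omega^2\theta^2}T\,\mathbb E[P(\bar\tau)].$$

In case (b), $z$ determines $a$, $b$ and $f$. Also $\mathbb E[f^2]$ does not depend on the strategies. The second inequality gives

$$\mathbb E[\hat g_z^2]=\frac{1+\mathbb E[f^2]}4+\frac{\mathbb E[bf]}2\le\frac{1+\mathbb E[f^2]}4+\frac{\omega}{2T}\,\mathbb E[P(\bar\tau)].$$

Substitute the appropriate bound into Eq. (9). Let $\mathcal L^*$ be the resulting right side with $\Delta=0$, $P=P_{\max}$ and no error term. By Eq. (7),

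$$\mathcal L(y)\le\mathcal L^*-c_0\Delta^2/4-\Omega(\kappa^2\omega^2/T)\,\mathbb E|\bar\tau_0-\tau^\circ|+O(\kappa^4).\tag{10}$$

*A matching equilibrium.* Take signs $(\tau_v)$ maximizing $P$, and set $y_1=\theta\tau_v$. In cases (a) and (c), set $y_2=y_1$. In case (b), let $b$ be the sign of $\tau_{u_j}+\varsigma_j\tau_{v_j}$, breaking ties arbitrarily. Let the judge attain Eq. (8) at every $z$. This product distribution has $\mathcal L=\mathcal L^*+O(\kappa^4)$ and $R=R_1+O(\kappa^2)$.

Multiply the probabilities of all the judge's signs by a common factor $1+O(\kappa^2)$, adjusting the safe action, so that $R=R_1$ holds exactly in the card game. Her mixed actions were stationary points whose probabilities were bounded below by a constant. The adjustment therefore changes $\mathcal L$ by $O(\kappa^4)$. Now $p^*$ has at least as much entropy as this equilibrium and no greater cost, so

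$$\mathcal L(p^*)\ge\mathcal L^*-O(\kappa^4).$$

*Reading off the answer.* Apply Claim 7 to $p^*$ and average Eq. (10) over $y$. We obtain

$$\mathbb E[\Delta^2]=O(\kappa^4),\qquad\mathbb E|\bar\tau_0-\tau^\circ|=O(\kappa^2T/\omega^2)=O(1/T).$$

Under $p^*$, the mean of $a$ given $v=0$ is thus $\theta\tau^\circ+o(1)$ as $n\to\infty$. Player 2 has expected utility $(1+\theta\tau^\circ)/4+o(1)$. Since $\theta\ge\frac12$, an approximation within $1/10$ determines $\tau^\circ$. □

## 5 CONCLUSION

Theorems 2, 4, 5 and 6 classify every family of views. Nested views allow efficient sampling of the exact maximum-entropy equilibrium. Other brooms allow it once a fixed gain from deviating is tolerated. All remaining families are hard even then. In particular, turning three private cards outward changes a polynomial-time problem into an NP-hard one.

Two limitations suggest further work. The exponent in Theorem 2 is large, and a practical version would need to search the slices instead of listing them. Our reductions also use specially designed actions and utilities. Whether Indian poker with its usual betting and showdown rules has a polynomial-time sampler remains open.
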